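# A SHORT CONVERGENCE PROOF FOR THE PROJECTED NEWTON METHOD WITH NONNEGATIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems for Bertsekas' projected Newton method for minimizing $f(x)$ over $x\ge 0$. Under his bounds on the scaling matrices, all limit points are critical, and a local minimum that is an isolated critical point and satisfies strict complementarity attracts nearby iterates, which reach its binding constraints in one step. Both facts are read off from one limit: the decrease predicted in the Armijo-like test, divided by the accepted stepsize, tends to zero. The argument needs only continuous differentiability of $f$. It involves no Lipschitz constant and no lower bound on the stepsize. The superlinear rate of the Newton version follows under the original convexity and second order assumptions.

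## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g=\nabla f$. This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\ge 0. \tag{1}$$

A feasible vector $x$ is called *critical* if

$$g^i(x)\ge 0\quad\text{and}\quad x^ig^i(x)=0,\qquad i=1,\dots,n. \tag{2}$$

Every local minimum is critical, and for convex $f$ every critical point is optimal.

The gradient projection method of Goldstein [1] and Levitin and Poljak [2] was given an Armijo-like stepsize rule by Bertsekas [3]. To improve on its linear rate, Bertsekas [4] introduced the iteration

$$x_{k+1}=[x_k-\alpha_kD_kg(x_k)]^+, \tag{3}$$

in which the positive definite matrix $D_k$ need be diagonal only in certain nearly binding coordinates. His convergence theory has three parts [4, Propositions 2–4]. With suitable bounds on $D_k$, limit points are critical. A minimum satisfying second order sufficiency and strict complementarity attracts the iterates, and its binding constraints are identified. Finally, a Newton choice of $D_k$ converges superlinearly to such a minimum when $f$ is convex with uniformly positive definite Hessian on the initial level set.

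The method was extended by Gafni and Bertsekas [5] and by Schwartz and Polak [6]. Related projected searches are analyzed by Ferry, Gill, Wong and Zhang [7]. Xie and Wright [8], Smee and Roosta [9], and Wu and Xie [10] give complexity bounds for variants, and [11] adapts the method to $\ell_1$ regularization.

The proof in [4] rests on a lower bound for $\alpha_k$, obtained from a Lipschitz constant and from estimates of the squared displacement in each group of coordinates. The bound is needed twice, once near a noncritical point and once near a minimum. The recent proofs in [10, Theorem 2] and [11, §4.1] also proceed through such a bound. We dispense with it. Writing the predicted decrease as $\alpha r(\alpha)$, we show that $r_k(\alpha_k)\to0$ near any limit point, critical or not. Criticality follows because $r$ dominates a continuous measure of noncriticality. Identification follows because a coordinate that should reach its bound, and does not, contributes a fixed positive amount to $r$.

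Several ingredients are borrowed. Deriving criticality and identification from one vanishing quantity is the plan of Calamai and Moré [12] for gradient projection; see also Burke and Moré [13]. Applying the mean value theorem to the last rejected stepsize, and trapping the iterates in a local level set, are standard devices [14, §1.2]. The final Newton estimate is classical. The observation behind (5) below is made in [4] at a minimum. Our contribution is to use it at every feasible point which, together with inequality (9), lets this plan work for iteration (3) with its original stepsize rule.

Criticality of limit points without a Lipschitz condition is not a new conclusion. It is asserted without proof in [4], and [5] and [7, Theorem 5.1] treat continuously differentiable functions for related methods. We have not compared our argument line by line with those of [5]–[9], and we claim no priority for the weaker hypotheses.

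Section 2 contains all the proofs and uses no result from the literature beyond calculus. Propositions 2–4 and Assumptions (B) and (C) are labeled as in [4]. Section 3 compares the two arguments. The variants and extensions sketched without proof in [4] are not considered.

Superscripts denote coordinates, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm or the matrix norm it induces. Minima of vectors and $[z]^+=\max\{0,z\}$ are taken coordinatewise, so that $x-[x-z]^+=\min\{x,z\}$. We write $B(x)=\{i\mid x^i=0\}$.

## 2. Convergence of the algorithm for simple constraints

Fix $\varepsilon>0$, $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, and a diagonal matrix $M$ with positive diagonal entries $\mu^i$. For $x\ge0$ let

$$w(x)=|\min\{x,Mg(x)\}|,\qquad I(x)=\{i\mid x^i\le\min\{\varepsilon,w(x)\},\ g^i(x)>0\}. \tag{4}$$

The function $w$ is continuous and vanishes exactly at the critical points. For every $\bar x\ge 0$,

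$$\bar x^i=0,\ \ g^i(\bar x)>0\quad\Longrightarrow\quad i\in I(x)\ \text{ for all feasible } x \text{ near } \bar x. \tag{5}$$

Indeed, for such $x$ we have $x^i\le\varepsilon$ and $x^i=\min\{x^i,\mu^ig^i(x)\}\le w(x)$.

Call $(x,D)$ an *admissible pair* if $x\ge0$ and $D=(d^{il})$ is symmetric and positive definite, with $d^{il}=0$ whenever $i\in I(x)$ and $l\ne i$. For such a pair write $g=g(x)$ and $I=I(x)$, and for $\alpha>0$ define

$$p=Dg,\qquad x(\alpha)=[x-\alpha p]^+=x-\alpha\min\{x/\alpha,\,p\}, \tag{6}$$

$$r(\alpha)=\sum_{i\notin I}g^ip^i+\sum_{i\in I}g^i\min\{x^i/\alpha,\,p^i\}. \tag{7}$$

The *stepsize* of the pair is the first $\alpha$ among $1,\beta,\beta^2,\dots$ that passes the test

$$f(x)-f[x(\alpha)]\ge\sigma\alpha\,r(\alpha). \tag{8}$$

A subscript on a pair is inherited by all these objects.

*The algorithm.* Start from $x_0\ge0$. Given $x_k$, choose $D_k$ so that $(x_k,D_k)$ is admissible, find the stepsize $\alpha_k$ of this pair, and set $x_{k+1}=x_k(\alpha_k)$.

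Since $\alpha r(\alpha)=\alpha\sum_{i\notin I}g^ip^i+\sum_{i\in I}g^i[x^i-x^i(\alpha)]$, this is algorithm (32)–(37) of [4], where $I_k$ is written $I_k^+$.

The first sum in (7) equals $\sum_{i,l\notin I}g^id^{il}g^l\ge0$. Each term of the second sum is nonnegative, because $p^i=d^{ii}g^i>0$ for $i\in I$. Hence $r(\alpha)\ge0$, and $\alpha r(\alpha)$ is nondecreasing in $\alpha$. Moreover, if the eigenvalues of $D$ are at least $\lambda>0$, then

$$r(\alpha)\ge\theta_\lambda(x):=\sum_{i=1}^n g^i(x)\min\{x^i,\lambda g^i(x)\}\qquad\forall\alpha\in(0,1]. \tag{9}$$

For the terms with $i\in I$, use $x^i/\alpha\ge x^i$ and $p^i\ge\lambda g^i$. For the others, note that the first sum in (7) is at least $\sum_{i\notin I}\lambda(g^i)^2$, and that $\lambda(g^i)^2\ge g^i\min\{x^i,\lambda g^i\}$ for either sign of $g^i$. The function $\theta_\lambda$ is continuous. Its $i$th term is nonnegative and vanishes only if (2) holds for that $i$, so $\theta_\lambda$ is positive at every noncritical point.

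The following lemma carries the analysis. Its pairs need not be successive iterates.

**LEMMA.** *Let $(x_j,D_j)$ be admissible pairs with $x_j\to\bar x$ and $\{D_j\}$ bounded. Suppose that $t_j>0$, $t_j\to0$, and that $t_j$ fails the test* (8) *for the $j$th pair. Then $r_j(t_j)\to0$.*

*Proof.* Put $v_j=\min\{x_j/t_j,p_j\}$, so that $x_j(t_j)=x_j-t_jv_j$. Since $|v_j|\le|p_j|$, the $v_j$ are bounded. By the failure of (8), the mean value theorem and the continuity of $g$,

$$\sigma r_j(t_j)>\frac{f(x_j)-f(x_j-t_jv_j)}{t_j}=g_j'v_j+o(1).$$

Subtracting this from (7) gives

$$0\le(1-\sigma)\,r_j(t_j)\le\sum_{i\notin I_j}g_j^i\,(p_j^i-v_j^i)+o(1). \tag{10}$$

The factors $p_j^i-v_j^i=[p_j^i-x_j^i/t_j]^+$ are nonnegative and bounded. If $\bar x^i>0$, the $i$th factor is eventually zero. If $g^i(\bar x)\le0$, the $i$th term is at most $o(1)$. Every other index is eventually absent from the sum, by (5). Thus the right side of (10) is at most $o(1)$. Q.E.D.

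**PROPOSITION 1.** (a) *Every admissible pair has a stepsize $\alpha$, and $f[x(\alpha)]\le f(x)$.*

(b) *Let $(x_j,D_j)$ be admissible pairs with stepsizes $\alpha_j$. If $\{x_j\}$ converges, $\{D_j\}$ is bounded, and $f(x_j)-f[x_j(\alpha_j)]\to0$, then $r_j(\alpha_j)\to0$.*

*Proof.* (a) If $x$ is critical, then $x^i=0$ for $i\in I$ and $g^i=p^i=0$ for $i\notin I$. So $x(1)=x$ and $r(1)=0$, and $\alpha=1$ passes. If $x$ is not critical, (9) keeps $r(\beta^m)$ away from zero. By the lemma, applied to a constant sequence of pairs, the numbers $\beta^m$ cannot all fail. The inequality follows from (8) and $r\ge0$.

(b) By (8), $\alpha_jr_j(\alpha_j)\to0$. Suppose that $r_j(\alpha_j)\ge c>0$ along a subsequence. Along it $\alpha_j\to0$, so eventually $t_j=\alpha_j/\beta$ was tried and failed. Since $\alpha r_j(\alpha)$ is nondecreasing, $r_j(t_j)\ge\beta r_j(\alpha_j)\ge\beta c$. This contradicts the lemma. Q.E.D.

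Assumption (A) of [4], the Lipschitz continuity of $g$ on bounded sets, will not be needed. We keep the assumption on the matrices.

(B) *For some constants $\lambda_1,\lambda_2>0$ and integers $q_1,q_2\ge0$, the eigenvalues of each $D_k$ lie between $\lambda_1w(x_k)^{q_1}$ and $\lambda_2w(x_k)^{q_2}$.*

**PROPOSITION 2.** *If $\{x_k\}$ is generated by the algorithm and* (B) *holds, then all its limit points are critical.*

*Proof.* Suppose that a subsequence $\{x_k\}_K$ converges to a noncritical $\bar x$. The monotone sequence $\{f(x_k)\}$ then converges, so $f(x_k)-f(x_{k+1})\to0$. Since $w(\bar x)>0$, (B) confines the eigenvalues of $D_k$, for large $k\in K$, to a fixed interval $[\lambda,\Lambda]$ with $\lambda>0$. Now (9) and Proposition 1(b) give the contradiction

$$0<\theta_\lambda(\bar x)=\lim_{k\in K}\theta_\lambda(x_k)\le\lim_{k\in K}r_k(\alpha_k)=0.\qquad\text{Q.E.D.}$$

We turn to the behavior near a local minimum $x^*$. Let $B^*=B(x^*)$ and $T=\{z\mid z^i=0\ \ \forall i\in B^*\}$. The hypothesis in [4] is the following.

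(C) *In a ball around $x^*$, $f$ is twice continuously differentiable and $m_1|z|^2\le z'\nabla^2f(x)z\le m_2|z|^2$ for all $z\in T$, with constants $m_1,m_2>0$. In addition,*

$$g^i(x^*)>0\qquad\forall i\in B^*. \tag{11}$$

We need only a first order consequence of it.

(C′) *Condition* (11) *holds, and some neighborhood of $x^*$ contains no other critical point.*

To see that (C) implies (C′), let $x$ be critical and close to $x^*$. For $i\in B^*$ we have $g^i(x)>0$, so $x^i=0$. For $i\notin B^*$ we have $x^i>0$, so $g^i(x)=0=g^i(x^*)$. Hence $z=x-x^*$ lies in $T$ and $0=z'[g(x)-g(x^*)]\ge m_1|z|^2$, which gives $x=x^*$.

**PROPOSITION 3.** *Let $x^*$ be a local minimum satisfying* (C), *or merely* (C′). *Fix the constants in* (B) *and a scalar $\bar\lambda>0$. There is a $\bar\delta>0$ with the following property. If a sequence generated by the algorithm satisfies* (B) *and*

$$d_k^{ii}\ge\bar\lambda\qquad\forall i\in I_k,\quad k=0,1,\dots, \tag{12}$$

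*and if $|x_{\bar k}-x^*|\le\bar\delta$ for some $\bar k$, then $x_k\to x^*$ and*

$$I_k=B(x_k)=B^*\qquad\forall k\ge\bar k+1. \tag{13}$$

*Proof.* We first examine a single step. Take any admissible pairs $(x_j,D_j)$ that obey the bounds in (B) and (12) and have $x_j\to x^*$. Put $y_j=x_j(\alpha_j)$. By (B), $\{D_j\}$ is bounded. For large $j$ we have $B^*\subset I_j$ by (5) and (11), and $I_j\subset B^*$ because $w(x_j)\to0$. Therefore

$$0\le y_j^i\le x_j^i\to0\quad(i\in B^*),\qquad |y_j^i-x_j^i|\le|p_j^i|=\Big|\sum_{l\notin B^*}d_j^{il}g_j^l\Big|\to0\quad(i\notin B^*).$$

Thus $y_j\to x^*$. In particular $B(y_j)\subset B^*$ for large $j$, and $f(x_j)-f(y_j)\to0$. Proposition 1(b) now gives, for $i\in B^*$,

$$g_j^i\min\{x_j^i/\alpha_j,\,p_j^i\}\le r_j(\alpha_j)\to0 .$$

Both $g_j^i$ and $p_j^i\ge\bar\lambda g_j^i$ eventually exceed a positive constant. Hence $x_j^i/\alpha_j<p_j^i$ for large $j$, and so $y_j^i=0$. We have shown that $y_j\to x^*$ and that eventually $I_j=B(y_j)=B^*$.

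Next choose $\rho>0$ so that, in $S=\{x\ge0\mid|x-x^*|\le\rho\}$, the point $x^*$ is the only critical point and the only minimizer of $f$. This is possible by (C′), since a nearby feasible point with the same value of $f$ would be a local minimum and hence critical. The sequence of pairs above was arbitrary. So there is a $\delta\in(0,\rho)$ such that every step $x\mapsto y$ whose matrix obeys the bounds in (B) and (12) satisfies

$$|x-x^*|<\delta\quad\Longrightarrow\quad y\in S\ \text{ and }\ I(x)=B(y)=B^*. \tag{14}$$

Let $c>f(x^*)$ be the minimum of $f$ on the compact set $\{x\in S\mid|x-x^*|\ge\delta\}$, and put $N=\{x\in S\mid f(x)<c\}$. Every $x\in N$ has $|x-x^*|<\delta$. By (14) and descent, a step from $N$ ends in $N$.

Choose $\bar\delta>0$ so that $N$ contains all feasible points within distance $\bar\delta$ of $x^*$. Then $x_k\in N$ for all $k\ge\bar k$, and (14) yields (13). These iterates lie in the compact set $S$, where by Proposition 2 their only possible limit point is $x^*$. Q.E.D.

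It remains to obtain the rate for the Newton choice of $D_k$.

**PROPOSITION 4.** *Suppose that $f$ is convex and twice continuously differentiable, and that problem* (1) *has a unique solution $x^*$, which satisfies* (C). *Suppose that the eigenvalues of $\nabla^2f(x)$ lie in a fixed interval $[m_1,m_2]$, $m_1>0$, for all $x$ in $L=\{x\ge0\mid f(x)\le f(x_0)\}$. Let $D_k=H_k^{-1}$, where $H_k$ is obtained from $G_k=\nabla^2f(x_k)$ by setting to zero the off-diagonal entries in the rows and columns indexed by $I_k$. Then $x_k\to x^*$ superlinearly. The rate is at least quadratic if $\nabla^2f$ is Lipschitz continuous near $x^*$, and convergence is finite if $f$ is quadratic.*

*Proof.* Up to a permutation, $H_k$ is block diagonal, and its blocks are principal submatrices of $G_k$. By induction, $x_k\in L$, the eigenvalues of $H_k$ lie in $[m_1,m_2]$, and $(x_k,D_k)$ is admissible. Thus (B) holds with $q_1=q_2=0$, and (12) holds with $\bar\lambda=1/m_2$. On the convex set $L$, Taylor's theorem gives $f(x)\ge f(x^*)+\frac12m_1|x-x^*|^2$, so $L$ is compact. The only critical point is $x^*$, so $x_k\to x^*$ by Proposition 2. By Proposition 3, $I_k=B(x_k)=B^*$ for all large $k$, and we consider only such $k$.

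Let $P$ be the orthogonal projection on $T$, and put $s_k=Pp_k$. Then

$$PG_ks_k=Pg_k,\qquad Pg(x^*)=0,\qquad |PG_kz|\ge m_1|z|\quad\forall z\in T. \tag{15}$$

Hence $s_k\to0$, so $x_k(1)=x_k-s_k$ for large $k$. Also $r_k(1)=g_k's_k=s_k'G_ks_k\ge m_1|s_k|^2$. Since $\sigma<\frac12$, Taylor's theorem shows that eventually

$$f(x_k)-f(x_k-s_k)=\tfrac12r_k(1)+o(|s_k|^2)\ge\sigma r_k(1),$$

so that $\alpha_k=1$. The errors $e_k=x_k-x^*\in T$ then satisfy $e_{k+1}=e_k-s_k$, and (15) gives

$$m_1|e_{k+1}|\le\big|G_ke_k-[g(x_k)-g(x^*)]\big|\le|e_k|\max_{0\le t\le1}\big|\nabla^2f(x_k)-\nabla^2f(x^*+te_k)\big|.$$

The maximum tends to zero. It is $O(|e_k|)$ if the Hessian is Lipschitz continuous near $x^*$, and it is zero if $f$ is quadratic. Q.E.D.

## 3. Comparison with the original proof—an example

In [4] the line search is analyzed three times. The descent argument [4, (21)–(31)] is adapted to show that it terminates. The estimates [4, (51)–(61)] bound the stepsize below near a noncritical point. Those estimates are then invoked again, with changes, to bound it below near $x^*$ [4, (69)]. The lemma of §2 replaces all three analyses. Inequality (9) replaces the case analysis [4, (47)–(50)] of the index at which optimality fails. The attraction result that [4] quotes from unconstrained minimization, and the rate estimate that it leaves to the reader, are both proved above.

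The new argument is not a concealed derivation of the same stepsize bound, because that bound can fail under (C′).

*Example.* Write $x=(u,v)$, let $f(u,v)=u+|v-1|^{3/2}$, and take every $D_k$ to be the identity. The minimum $x^*=(0,1)$ satisfies (C′), so Proposition 3 applies. From $x=(0,1+e)$ with $e>0$, the trial points are

$$x(\alpha)=\big(0,\ 1+e-\tfrac32\alpha\sqrt e\,\big),\qquad 0<\alpha\le1.$$

An accepted step cannot increase $f$, which forces $\alpha\le\frac43\sqrt e$. Thus the stepsize has no positive lower bound on any neighborhood of $x^*$. Nevertheless, from every feasible point close enough to $x^*$, one iteration makes $u=0$.
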